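\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal 1-NN Prototypes for Concentric Circles Without Even Spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concentric circles, each forming its own class, are a difficult test case for nearest-neighbour prototype methods. Earlier work spaced the prototypes evenly on each circle and found that $N$ circles need about $\pi N^2/2$ of them when $N$ is not known in advance. We show that this quadratic cost is caused by the even spacing. A single infinite configuration, still lying on the circles, separates the first $N$ circles with $O(N^{3/2})$ prototypes for every $N$, and no placement achieves a smaller order. If the circles must receive different numbers of prototypes, the minimum is $N^2/2+O(N)$, a factor of $\pi$ below the earlier solution. For unrestricted prototypes in the plane, we prove that the minimum lies between $1.5N^{3/2}$ and $1.855N^{3/2}$ for large $N$. If prototypes may use one extra coordinate, we find the minimum exactly for every $N$.
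\end{abstract}

\section{Background}

The 1-Nearest Neighbour (1NN) classifier gives a point the label of the closest stored example, so its cost depends on how many examples are stored. Prototype selection keeps a small subset of the data \citep{hart,garcia}, while prototype generation may place the stored points anywhere \citep{triguero}. \citet{lo} found that standard methods do poorly on concentric circles with equally spaced radii, and gave a solution with about $t\pi$ prototypes on the $t^{th}$ circle. The closest work to ours, and the best that we know of, is their follow-up study \citep{ss}. It assumes that the prototypes of each class are evenly spaced on their circle, and optimizes the rotations. Its main theorem is that about $1+\sum_{t=1}^N t\pi$ prototypes are needed when the circles receive different numbers of prototypes, which is the case used when $N$ is unknown. It also gives a lower bound of about $\frac{2\pi}{3}N^{3/2}\approx2.09N^{3/2}$ for that case, and a solution with about $\pi N^{3/2}$ prototypes when $N$ is known and the numbers are equal.

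We remove the assumption on placement, and find that each of these values can be beaten. Our prototypes follow outward paths that split and slowly drift apart. This lowers the cost for unknown $N$ from order $N^2$ to the optimal order $N^{3/2}$ (Theorem~\ref{thm:unknown}), and gives the sharp leading term $N^2/2$ when the numbers are required to differ (Theorem~\ref{thm:distinct}). Neither result needs prototypes off the circles. For known $N$ and arbitrary planar prototypes, we prove an upper bound of $1.855N^{3/2}$ (Theorem~\ref{thm:known}) and a lower bound of $1.5N^{3/2}$ (Theorem~\ref{thm:planar}). We do not determine the exact planar constant. When the circles lie in a plane of a larger space, we solve the problem exactly (Theorem~\ref{thm:exact}). The answer is about $1.481N^{3/2}$, so the extra coordinate saves a constant factor.

Some of our tools are known. Aligned regular polygons are the equal-number solution of \citet{ss}. Our first lower bound is the tangent-line count familiar from minimal nested polygons \citep{aggarwal}. The exact solution uses the standard correspondence between maxima of affine functions, power diagrams, and sections of Voronoi diagrams \citep[see][]{aurenhammer}. It also uses rapidly changing weights, as in nearest-neighbour representations of decision lists \citep{kilic}; see also \citet{dicicco}. All proofs below are self-contained.

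\section{Theory}
\subsection{Preliminaries}

Let $u(\theta)=(\cos\theta,\sin\theta)$. After rescaling, class $t$ is the circle $C_t=\{tu(\theta)\}$ for $t=0,1,\ldots,N$, where $C_0$ is the origin. A \emph{configuration} assigns to class $t$ a finite nonempty set $P_t$ of $n_t$ prototypes. Writing $d$ for Euclidean distance, it \emph{separates} the circles if
\[
d(x,P_t)<d(x,P_k)\qquad\text{for all } t,\ x\in C_t \text{ and } k\ne t .
\]
Let $M_D(N)$ be the least value of $\sum_{t=0}^N n_t$ over separating configurations in $\mathbb R^D\supseteq\mathbb R^2$. Prototypes are planar unless we say otherwise. We will often use the identity
\begin{equation}\label{eq:id}
\frac{|ru(\theta)-\rho u(a)|^2}{2r}
=\frac{(r-\rho)^2}{2r}+\rho\bigl(1-\cos(\theta-a)\bigr)
=\frac r2+\frac{\rho^2}{2r}-\rho\cos(\theta-a).
\end{equation}
We call $P_t$ and $P_{t+1}$ \emph{compatible} if $d(x,P_t)<d(x,P_{t+1})$ on $C_t$ and $d(x,P_{t+1})<d(x,P_t)$ on $C_{t+1}$.

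\begin{lemma}[Adjacent Classes Suffice]\label{lem:adj}
Suppose that $P_0=\{0\}$ and that $\bigl||p|-t\bigr|<\frac12$ for all $t$ and $p\in P_t$. If all consecutive sets are compatible, then the configuration separates the circles.
\end{lemma}
\begin{proof}
Fix $\theta$ and let $x=ru(\theta)$. We have
\[
\frac{d(x,P_{t+1})^2-d(x,P_t)^2}{2r}=\min_{q\in P_{t+1}}\max_{p\in P_t}\frac{|x-q|^2-|x-p|^2}{2r}.
\]
Since $|q|>|p|$, this is nonincreasing in $r$ by \eqref{eq:id}. It is therefore positive for $0<r\le t$ and negative for $r\ge t+1$. For $x\in C_k$ with $k\ge1$, the distance $d(x,P_t)$ thus strictly decreases until $t=k$ and strictly increases afterwards. The origin is classified correctly because $P_0=\{0\}$.
\end{proof}

For example, let $m\ge4$ and $0<b\le\frac12$. Let $P_t$ and $P_{t+1}$ be regular $m$-gons centred at the origin, with the same vertex directions and with radii $t-\frac12+b$ and $t+\frac12+b$. The bisector of two corresponding vertices is at distance $t+b$ from the origin, so these \emph{aligned polygons} are compatible exactly when
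\begin{equation}\label{eq:aligned}
(t+1)\bigl(1-\cos(\pi/m)\bigr)<1-b .
\end{equation}
The set $\{0\}$ is compatible with any such $P_1$, since the bisectors are then at distance at most $\frac12<\cos(\pi/m)$.

\subsection{Upper bounds}

We first describe how prototypes drift in a rescaled picture, where $z$ stands for radius and $\xi$ for angle. A \emph{plan} of width $L\in\{1,2\}$ consists of one or two \emph{tracks} $\alpha_i:(0,4]\to[0,L]$. Tracks are continuous, piecewise $C^1$, and constant near $0$. If there are two, we require $\alpha_1<\alpha_2$, so their difference is bounded away from zero. The \emph{cell} $J_i(z)$ is the set of $\xi\in[0,L]$ for which $\alpha_i(z)$ is a nearest track. We define the \emph{heading} of a track and the \emph{load} of the plan by
\[
\gamma_i(z)=\frac{d}{dz}\bigl(z\alpha_i(z)\bigr),\qquad
\Lambda=\sup_{i,\ z,\ \xi\in J_i(z)} z\bigl(\xi-\gamma_i(z)\bigr)^2 .
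\]

Any plan can be \emph{smoothed} by replacing $\alpha_i(z)$ with $\varepsilon^{-1}\int_\varepsilon^{2\varepsilon}\alpha_i(ze^{-v})\,dv$. The new tracks are $C^1$, and their headings are the same averages of the old headings. The cell endpoints move by $o(1)$ as $\varepsilon\to0$, so by convexity the new load is at most $\Lambda+o(1)$. A track that was constant on $(0,z_0]$ is now constant slightly beyond $z_0$. One that was constant near $4$ remains so for small $\varepsilon$.

We turn a $C^1$ plan into prototypes in two ways. Set $\omega=1$ if prototypes may lie anywhere in the plane, and $\omega=2$ if they must lie on their circles. Fix $K>\omega\Lambda$ and $\delta>0$ with $\Lambda\le(1-2\delta)K$. For an even integer $m$, let
\[
\phi=\frac\pi m,\qquad T_m=\frac{2m^2}{K\pi^2},\qquad
b_i(z)=\begin{cases}\delta+z(\alpha_i(z)-\gamma_i(z))^2/K,&\omega=1,\\[2pt] 1/2,&\omega=2.\end{cases}
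\]
For an integer $t$ with $z=t/T_m\in[\frac12,4]$, put
\[
p_{i,t}=\bigl(t-\tfrac12+b_i(z)\bigr)\,u\bigl(\phi\,\alpha_i(z)\bigr).
\]
Let $P_t$ consist of the images of these points under the group generated by reflections in the two walls of the sector $0\le\theta\le L\phi$. A track contributes $m/L$ prototypes when it is on a wall and $2m/L$ otherwise. Since $\alpha_i\in J_i$, we have $0<b_i<1$, as Lemma~\ref{lem:adj} requires. Where a track is constant, $b_i$ equals a fixed value $b_*$, which is $\delta$ for $\omega=1$ and $\frac12$ for $\omega=2$.

\begin{lemma}[From Plans to Prototypes]\label{lem:plan}
For all sufficiently large $m$, the sets $P_t$ and $P_{t+1}$ are compatible whenever both are defined.
\end{lemma}
\begin{proof}
All error terms are uniform as $m\to\infty$. Let $z=t/T_m$, so that $t\phi^2/2=z/K$. By symmetry, it suffices to consider $x=ru(\phi\xi)$ with $\xi\in[0,L]$ and $r\in\{t,t+1\}$. Folding the plane onto the sector does not increase distances, so only prototypes in the sector matter. For $k\in\{t,t+1\}$, identity \eqref{eq:id} gives
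\[
\frac{|x-p_{i,k}|^2}{2r}=\frac zK(\xi-\alpha_i(z))^2+o(1).
\]
If $p_{i,k}$ is nearest to $x$ within $P_k$, then $\xi$ is therefore within $o(1)$ of $J_i(z)$, and so $z(\xi-\gamma_i)^2\le\Lambda+o(1)$.

Fix such an $i$. Let $\rho=|p_{i,t}|$ and $\rho'=|p_{i,t+1}|=\rho+1+o(1)$, and consider
\[
\Delta=\frac{t}{2r}\bigl(|x-p_{i,t+1}|^2-|x-p_{i,t}|^2\bigr).
\]
In the middle expression of \eqref{eq:id}, the radial term contributes
\[
\frac tr(\rho'-\rho)\Bigl(\frac{\rho+\rho'}2-r\Bigr)=t-r+b_i+o(1)
\]
to $\Delta$. By the mean value theorem and $\gamma_i-\alpha_i=z\alpha_i'$, the angular term contributes
\[
\frac{z(\xi-\alpha_i)^2-2z^2\alpha_i'\cdot(\xi-\alpha_i)}{K}+o(1)
=\frac zK\bigl[(\xi-\gamma_i)^2-(\alpha_i-\gamma_i)^2\bigr]+o(1).
\]
Up to $o(1)$, the number $\Delta-(t-r)$ thus lies in $[\delta,1-\delta]$ when $\omega=1$, and in $[\frac12-\frac\Lambda K,\frac12+\frac\Lambda K]$ when $\omega=2$. For large $m$ it lies in $(0,1)$.

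If $r=t$, choose $i$ so that $p_{i,t+1}$ is nearest within $P_{t+1}$. Then $\Delta>0$, so $p_{i,t}$ is strictly closer. If $r=t+1$, choose $i$ so that $p_{i,t}$ is nearest within $P_t$. Then $\Delta<0$, so $p_{i,t+1}$ is strictly closer.
\end{proof}

We can now double the number of prototypes per circle each time the radius is multiplied by four.

\begin{theorem}[Upper Bound - Number of Circles Unknown]\label{thm:unknown}
For every $K>\omega$, there are a constant $m_0$ and a single configuration that separates all of $C_0,C_1,C_2,\ldots$ with
\[
n_t\le\max\{m_0,\ \pi\sqrt{2Kt}\}\qquad\text{for every }t.
\]
For $K$ close to $\omega$ and all large $N$, its total $\sum_{t\le N}n_t$ is below $2.27N^{3/2}$ if prototypes may lie anywhere in the plane, and below $3.2N^{3/2}$ if they must lie on their circles.
\end{theorem}
\begin{proof}
Choose $\kappa>1$ with $\omega\kappa^2<K$. Take $L=1$ and the single track
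\[
\alpha(z)=0\quad(z\le1),\qquad
\alpha(z)=\min\Bigl\{\frac12,\ \frac{2\kappa(\sqrt z-1)}{z}\Bigr\}\quad(1\le z\le4).
\]
The function $2(\sqrt z-1)/z$ increases from $0$ to $\frac12$ on $[1,4]$, so $\alpha$ reaches $\frac12$ before $z=4$. The heading is successively $0$, then $\kappa/\sqrt z\ge\frac12$, then $\frac12$. The load is therefore $\kappa^2$. After smoothing, we have a $C^1$ plan with $\omega\Lambda<K$ whose track is $0$ near $z=1$ and $\frac12$ near $z=4$. Take $\delta$ small enough that also $1/K<1-b_*$.

Let $m_0$ be large and even. Use $P_0=\{0\}$, and aligned $m_0$-gons with $b=b_*$ for $1\le t\le T_{m_0}$. For $m=m_0,2m_0,4m_0,\ldots$, use the plan on the stage $T_m<t\le4T_m=T_{2m}$. This stage starts with a regular $m$-gon and ends with a regular $2m$-gon, both with $b=b_*$. Rotate it so that its first polygon is aligned with the last polygon of the preceding stage.

Lemma~\ref{lem:plan} gives compatibility within each stage. For the initial polygons and at the junctions, the left side of \eqref{eq:aligned} is at most $1/K+o(1)<1-b_*$. By Lemma~\ref{lem:adj}, all the circles are separated. Within a stage, $n_t\le2m=\pi\sqrt{2KT_m}\le\pi\sqrt{2Kt}$.

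For $m=2^jm_0$, summing over the stages gives
\begin{equation}\label{eq:sum}
\sum_{t\le T_m}n_t\le\Bigl(8^{-j}+\frac34\sum_{i=0}^{j-1}8^{-i}\Bigr)mT_m+O(m)=\frac{6+8^{-j}}7\,mT_m+O(m).
\end{equation}
If $N=zT_m$ with $1\le z\le4$, the total up to $N$ is thus at most
\[
\bigl(\tfrac67+2(z-1)+o(1)\bigr)mT_m=\pi\sqrt{K/2}\;\frac{2z-8/7+o(1)}{z^{3/2}}\;N^{3/2}.
\]
The function $(2z-8/7)z^{-3/2}$ is largest at $z=12/7$, where it is below $1.0184$. Taking $K$ close to $\omega$ gives both constants.
\end{proof}

When $N$ is known, the last stage does not have to end in a regular polygon. We can then delay half of its splits.

\begin{theorem}[Upper Bound - Number of Circles Known]\label{thm:known}
For all large $N$, we have $M_2(N)<1.855N^{3/2}$. If prototypes must lie on their circles, fewer than $2.63N^{3/2}$ suffice.
\end{theorem}
\begin{proof}
Write $s=\sqrt z$, and let $s_1=2/\sqrt e\approx1.2131$ and $s_0=1-(s_1-1)^2\approx0.9546$. We build a plan with $L=2$, two tracks, and load at most $1$. If $c$ is the midpoint of the tracks, we need $[0,c]$ to lie within $1/s$ of $\gamma_1$, and $[c,2]$ to lie within $1/s$ of $\gamma_2$.

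For $s\le s_0$, take $\alpha_1=0$ and $\alpha_2=2$. Both conditions hold because $s<1$.

For $s_0\le s\le s_1$, take $\alpha_1=2(s-s_0)/s^2$ and $\alpha_2=2$. Then $\gamma_1=1/s$, $\gamma_2=2$ and $c=1+(s-s_0)/s^2$. The two conditions become $s(s-1)\le s_0$ and $(s-1)^2\le1-s_0$, and both hold on this interval. The second is an equality at $s_1$, so $c(s_1)=2-1/s_1$.

For $s_1\le s\le2$, define
\[
c(s)=2-\frac{2+2\ln(s/2)}{s},\qquad \gamma_1=c-\frac1s,\qquad\gamma_2=2-\frac1s,
\]
and continue the tracks by $\frac{d}{ds}(s^2\alpha_i)=2s\gamma_i$. This $c$ has the correct value at $s_1$ and satisfies $\frac d{ds}(s^2c)=s(\gamma_1+\gamma_2)$, so it is the midpoint of the tracks. The function $sc=2s-2-2\ln(s/2)$ increases from $2s_1-1>1$ to $2$, and $s(2-c)$ increases from $1$ to $2$. Both cells thus have length at most $2/s$, which gives the two conditions. We also get $0<\gamma_1<\gamma_2<2$, so the tracks stay ordered and stay in $[0,2]$.

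Fix $K>\omega$ and $j\ge1$, and smooth the plan so that $\omega\Lambda<K$. Let $m=2^jm_0$, where $m_0$ is the least even integer with $4T_m\ge N$. For $t\le s_0^2T_m$, use the construction of Theorem~\ref{thm:unknown} with $K/s_0^2$ in place of $K$. It ends in a regular $m$-gon. For $s_0^2T_m<t\le N$, use the new plan, which starts with a regular $m$-gon. Use the same small $\delta$ in both parts and align the two polygons. As before, \eqref{eq:aligned} and Lemmas~\ref{lem:adj} and~\ref{lem:plan} give separation for large $N$.

The second track is on a wall for $t\le s_1^2T_m$, so the new plan has $n_t\le3m/2$ up to that point and $n_t\le2m$ afterwards. By \eqref{eq:sum}, the total is at most
\[
\Bigl[\frac{6+8^{-j}}7s_0^2+\frac32(s_1^2-s_0^2)+2(4-s_1^2)\Bigr]mT_m+O(m),
\qquad mT_m\sim\frac\pi8\sqrt{K/2}\,N^{3/2}.
\]
As $j\to\infty$ and $K\to\omega$, the coefficient of $N^{3/2}$ tends to
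\[
\pi\sqrt{\omega/2}\,\Bigl(1-\frac1{4e}-\frac{9s_0^2}{112}\Bigr)<0.8349\,\pi\sqrt{\omega/2}.
\]
This is below $1.855$ for $\omega=1$ and below $2.63$ for $\omega=2$.
\end{proof}

\subsection{Lower bounds}

Our lower bounds assume nothing about where the prototypes are. For $t\ge1$, let
\[
\beta_t=\arccos\Bigl(1-\frac1t\Bigr),\qquad \nu_t=\Bigl\lfloor\frac\pi{\beta_t}\Bigr\rfloor+1=\pi\sqrt{t/2}+O(1).
\]

\begin{theorem}[Lower Bound - Any Dimension]\label{thm:cover}
Every separating configuration in $\mathbb R^D$ has $n_t\ge\nu_t$ for $1\le t\le N$. Hence
\[
M_D(N)\ge1+\sum_{t=1}^N\nu_t=\frac{\sqrt2\,\pi}3N^{3/2}+O(N).
\]
\end{theorem}
\begin{proof}
For $p\in P_t$, let $V(p)$ be the set of points in the plane for which $p$ is a nearest prototype. It is closed and convex, and it misses $C_{t-1}$. If it meets $C_t$, it must miss the whole closed disc of radius $t-1$. Some unit vector $v$ then satisfies
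\begin{equation}\label{eq:half}
\langle x,v\rangle>t-1\qquad\text{for all }x\in V(p).
\end{equation}
So $V(p)\cap C_t$ lies in an open arc of angle $2\beta_t$. These open arcs cover $C_t$, which forces $2\beta_tn_t>2\pi$.
\end{proof}

This shows that Theorem~\ref{thm:unknown} has the optimal order on every individual circle. In the plane, however, the circles cannot all be covered this efficiently. Wide gaps between prototypes move too slowly from one circle to the next to keep up with the shrinking arcs.

\begin{theorem}[Lower Bound - Prototypes in the Plane]\label{thm:planar}
For all large $N$, we have $M_2(N)>1.5N^{3/2}$.
\end{theorem}
\begin{proof}
Delete every prototype $p$ for which $V(p)$ misses its own circle. This preserves separation. For $1\le t<N$ and $p\in P_t$, the convex set $V(p)$ now contains $p$, meets $C_t$, and misses $C_{t\pm1}$. Hence
\begin{equation}\label{eq:radius}
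t-1<|p|<t+1 .
\end{equation}
By \eqref{eq:half}, the angle between $p$ and any point of $V(p)\cap C_t$ is at most
\[
\beta_t+\arccos\frac{t-1}{t+1}=(1+\sqrt2+o(1))\sqrt{2/t}.
\]

Let $\lambda=9/8$. We compare the circles $t=\lfloor y\rfloor$ and $t'=\lfloor\lambda^2y\rfloor<N$. Error terms refer to $y\to\infty$ and are uniform over configurations. We measure angles in units of $\sqrt{2/t}$, so the circle of directions has length $\ell=\pi\sqrt{2t}$, and we also write $d$ for distance along that circle. Let $A$ and $B$ be the multisets of directions of $P_t$ and $P_{t'}$. The angle bound shows that, for large $y$,
\begin{equation}\label{eq:near}
d(\xi,A)<2.42\qquad\text{for every direction }\xi .
\end{equation}

\emph{Step 1: distances change slowly.}
Let $U_k(\xi)=d(x,P_k)^2/(2k)$, where $x$ is the point of $C_k$ in direction $\xi$. When $r$ goes from $k$ to $k+1$ with the prototype fixed, expression \eqref{eq:id} changes by $(k(k+1)-\rho^2)/(2k(k+1))$. Both $U_k$ and $U_{k+1}$ are minima of that expression over $P_k\cup P_{k+1}$, where $k-1<\rho<k+2$. Thus $|U_{k+1}-U_k|\le\frac3{2k}+O(k^{-2})$ for $t\le k<t'$.

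By \eqref{eq:id}, \eqref{eq:radius} and the angle bound, $U_t=d(\xi,A)^2+o(1)$ and $U_{t'}=\lambda^2d(\xi,B)^2+o(1)$. Summing over $k$ gives
\begin{equation}\label{eq:slow}
\bigl|d(\xi,A)^2-\lambda^2d(\xi,B)^2\bigr|\le3\ln\lambda+o(1)<\eta:=0.354 .
\end{equation}
The same expansion shows that the direction $a$ of a nearest prototype on $C_t$ satisfies $d(\xi,a)^2\le d(\xi,A)^2+o(1)$, and likewise for $C_{t'}$ and $B$.

\emph{Step 2: counting between gaps.}
A \emph{gap} is an arc between cyclically consecutive points of $A$, or of $B$. Call it \emph{visible} if its length is at least $0.4$. We claim that an arc between midpoints of visible gaps of $A$ that contains $k$ points of $A$ has length at most $(2+o(1))k$.

Let $\xi$ be in the arc and let $a\in A$ be outside it. A shortest path from $\xi$ to $a$ leaves the arc after some distance $v$, at the midpoint of a gap of half-length $h\ge0.2$. Therefore
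\[
d(\xi,a)^2-d(\xi,A)^2\ge(v+h)^2-(v-h)^2\ge0.8v .
\]
By Step 1, the sets $V(p)$ of the $k$ prototypes inside the arc cover all but $o(1)$ of it. Each covers a length of at most $2\beta_t\sqrt{t/2}=2+o(1)$, which proves the claim. The same argument applies to $B$, with $2/\lambda=16/9$ in place of $2$.

\emph{Step 3: wide gaps persist.}
Call the midpoint $c$ of a gap of $A$ a \emph{peak} if the gap has half-length $h\ge5/6$. By \eqref{eq:slow}, $\lambda d(c,B)\ge\sqrt{h^2-\eta}>0.583$. So $c$ lies in a visible gap of $B$, whose midpoint $c'$ we call the \emph{partner} of $c$.

We claim that $d(c,c')<\mu:=0.235$. Otherwise, move a distance $\mu$ from $c$ towards $c'$. At the resulting point $\xi$,
\begin{align*}
\lambda^2d(\xi,B)^2-d(\xi,A)^2&\ge\bigl(\sqrt{h^2-\eta}+\lambda\mu\bigr)^2-(h-\mu)^2\\
&=2\lambda\mu\sqrt{h^2-\eta}+2h\mu+(\lambda^2-1)\mu^2-\eta\\
&>0.308+0.391+0.014-0.354>\eta,
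\end{align*}
which contradicts \eqref{eq:slow}. Distinct peaks are at least $5/3$ apart, so their partners are distinct and have the same cyclic order.

\emph{Step 4: arcs without peaks are inefficient.}
If an arc between peaks has length $l$ and contains $k$ points of $A$, define its \emph{slack} as $\sigma=2k-l$. Step 2 gives $\sigma\ge-o(1)k$.

Suppose that the two peaks are consecutive, and that the points between them are $a_1\le\dots\le a_k$ with $k\ge3$. The distance from the first peak to $a_2$ is at most $17/6+o(1)$. If $a_2-a_1<0.4$, this follows from \eqref{eq:near}. Otherwise, Step 2 bounds the distance to $(a_1+a_2)/2$ by $2+o(1)$, and less than $5/6$ remains. The same bound holds at the other end, and the $k-3$ gaps in between are each shorter than $5/3$. Thus $l\le\frac{17}3+\frac53(k-3)+o(1)$, that is,
\begin{equation}\label{eq:slack}
\sigma\ge(k-2)/3-o(1).
\end{equation}

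\emph{Step 5: the two circles cannot both be efficient.}
Suppose that there is a peak. Starting from it, go once around the circle, ending a block at the first peak where the block contains at least three points of $A$. One block with at most two points may be left over. The partners of the endpoints divide the circle into partner blocks.

Consider a block with parameters $k,l,\sigma$. Let its partner block have length $l'$ and contain $k'$ points of $B$, and put $\sigma'=\frac{16}9k'-l'$. Steps 2 and 3 give $\sigma'\ge-o(1)k'$ and $|l-l'|<0.47$. We claim that for $k\ge3$,
\begin{equation}\label{eq:block}
\sigma+\sigma'\ge0.065k-o(1)(k+k').
\end{equation}
If $k\ge5$, the last arc between consecutive peaks in the block contains at least $k-2$ points. Then \eqref{eq:slack} gives $\sigma\ge(k-4)/3-o(1)k$, and $(k-4)/3\ge k/15>0.065k$. If $k$ is $3$ or $4$, we use
\[
\sigma+\sigma'=|\sigma-\sigma'|+2\min(\sigma,\sigma')\ge\bigl|2k-\tfrac{16}9k'\bigr|-0.47-o(1)(k+k').
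\]
Since $k'$ is an integer, $|2k-\frac{16}9k'|$ is at least $2/3$ for $k=3$ and at least $8/9$ for $k=4$. This proves \eqref{eq:block}.

Summing over all blocks, including any leftover one, gives
\[
(2n_t-\ell)+\bigl(\tfrac{16}9n_{t'}-\ell\bigr)\ge0.065(n_t-2)-o(1)(n_t+n_{t'}).
\]
This also holds if there is no peak. In that case $\ell\le\frac53n_t$, and $\frac{16}9n_{t'}\ge\ell-O(1)$ by Theorem~\ref{thm:cover}.

Let $E_t=n_t-\nu_t\ge0$. Both $2\nu_t$ and $\frac{16}9\nu_{t'}$ equal $\ell+O(1)$, so
\[
E_{\lfloor y\rfloor}+\lambda^{-1}E_{\lfloor\lambda^2y\rfloor}\ge(0.0325-o(1))\,\pi\sqrt{y/2}.
\]
Integrating over $1\le y<N/\lambda^2$, we obtain
\[
(1+\lambda^{-3})\sum_{t=1}^NE_t\ge(0.0325-o(1))\frac{\sqrt2\,\pi}3\lambda^{-3}N^{3/2}.
\]
Adding $\sum_t\nu_t$ shows that
\[
\liminf_{N\to\infty}\frac{M_2(N)}{N^{3/2}}\ge\frac{\sqrt2\,\pi}3\Bigl(1+\frac{0.0325}{1+\lambda^3}\Bigr)>1.5007 .\qedhere
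\]
\end{proof}

\subsection{Exact and asymptotic solutions}

The last proof relied on each prototype lying in the plane of the data. One extra coordinate removes the obstruction completely.

\begin{theorem}[Exact Solution - One Extra Coordinate]\label{thm:exact}
For every $D\ge3$ and $N\ge1$,
\[
M_D(N)=1+\sum_{t=1}^N\Bigl(\Bigl\lfloor\frac{\pi}{\arccos(1-1/t)}\Bigr\rfloor+1\Bigr).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:cover}, it suffices to achieve $n_0=1$ and $n_t=\nu_t$ in $\mathbb R^3$. Since $\pi/\nu_t<\beta_t$, the number $\mu_t=\frac12(t\cos(\pi/\nu_t)-t+1)$ lies in $(0,\frac12)$. Let $h_t=t-1+\mu_t$, and define increasing weights by $w_0=1$ and $w_t=2tw_{t-1}/\mu_t$. Take $P_0=\{(0,0,w_N)\}$ and
\[
P_t=\Bigl\{\Bigl(w_t\,u(2\pi j/\nu_t),\ \sqrt{w_N^2+2w_th_t-w_t^2}\Bigr):\ j=1,\ldots,\nu_t\Bigr\}.
\]
For $x$ in the plane, expanding the squared distance gives $d(x,P_t)^2=|x|^2+w_N^2-2F_t(x)$, where
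\[
F_0=0,\qquad F_t(x)=w_t\Bigl(\max_j\langle x,u(2\pi j/\nu_t)\rangle-h_t\Bigr).
\]
Let $x\in C_t$. For $k>t$ we have $F_k(x)<0$, because $h_k>t$. This settles the case $t=0$. If $t\ge1$ and $k<t$, then
\[
F_t(x)\ge w_t\mu_t=2tw_{t-1}>tw_k\ge F_k(x).
\]
So $F_t(x)$ is strictly the largest, and $P_t$ is strictly the closest.
\end{proof}

We finally return to the requirement in the main theorem of \citet{ss}, where evenly spaced prototypes cost about $\pi N^2/2$.

\begin{theorem}[Sharp Solution - Pairwise Different Numbers]\label{thm:distinct}
If $n_0,\ldots,n_N$ must be pairwise different, the minimum number of prototypes is $N^2/2+O(N)$. This is achieved by a single infinite configuration with every prototype on its own circle and with $n_t$ strictly increasing. In $\mathbb R^D$ with $D\ge3$, the minimum is exactly $(N^2+5N+2)/2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:cover}, $n_t\ge3$ for $t\ge1$. In any dimension, different numbers therefore sum to at least $1+\sum_{t=1}^N(t+2)=(N^2+5N+2)/2$.

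Now take the configuration of Theorem~\ref{thm:unknown} with $\omega=2$. It has $n_0=1$, and there is a positive integer $C$ such that $n_t\le t+C$ for all $t\ge1$. By compactness, each compatibility inequality holds with a positive margin. We may therefore add points of $C_t$, sufficiently close to an existing point of $P_t$, until $n_t=t+C$. Lemma~\ref{lem:adj} still applies, and the total is $N^2/2+O(N)$.

For $D\ge3$, note that $\pi/\beta_t<\pi\sqrt{t/2}<t+2$, so $\nu_t\le t+2$. The configuration of Theorem~\ref{thm:exact} also separates with a positive margin, so we can add nearby prototypes until $n_t=t+2$.
\end{proof}

\section{Computational Results}

To see the savings at a small scale, we evaluate the formulas for $t=0,\ldots,13$. Theorem~\ref{thm:exact} assigns the circles the following numbers of prototypes.
\[
1,3,4,4,5,5,6,6,7,7,7,8,8,8
\]
Table~\ref{tab} compares their total with that of the sequence reported by \citet{ss} for their FindPUGS algorithm. It also lists two aligned configurations, which can be checked directly from \eqref{eq:aligned}.

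\begin{table}[ht]
\centering
\begin{tabular}{llr}
\hline
Configuration & Location of prototypes & Total\\
\hline
FindPUGS, as reported & on the circles & 293\\
Aligned $12$-gons, $b=1/2$ & on the circles & 157\\
Aligned octagons, $b=1/100$ & in the plane & 105\\
Theorem~\ref{thm:exact} (optimal) & in $\mathbb R^3$ & 79\\
\hline
\end{tabular}
\caption{Numbers of prototypes used for $C_0,\ldots,C_{13}$.}\label{tab}
\end{table}

The weights in Theorem~\ref{thm:exact} grow faster than exponentially, so that solution needs high precision for large $N$. The planar constructions keep every prototype within distance $\frac12$ of its circle, but we have not estimated how large $N$ must be for their stated constants to apply.

\section{Conclusion}

Concentric circles are symmetric, but spacing their prototypes evenly can be very costly. Letting prototypes split and drift reduces the cost for an unknown number of circles from order $N^2$ to the optimal order $N^{3/2}$. It also gives the sharp leading term when every circle must have a different number of prototypes. With one extra coordinate, each circle can be given exactly its own minimum, and we proved that this is impossible in the plane for large $N$. It remains open whether $M_2(N)/N^{3/2}$ converges and, if so, where its limit lies between $1.5$ and $1.855$.

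\begin{thebibliography}{9}
\bibitem[Aggarwal et~al.(1989)]{aggarwal}
Aggarwal, A., Booth, H., O'Rourke, J., Suri, S., and Yap, C.~K. (1989). Finding minimal convex nested polygons. \emph{Information and Computation}, 83(1):98--110.

\bibitem[Aurenhammer(1987)]{aurenhammer}
Aurenhammer, F. (1987). Power diagrams: properties, algorithms and applications. \emph{SIAM Journal on Computing}, 16(1):78--96.

\bibitem[DiCicco et~al.(2024)]{dicicco}
DiCicco, M., Podolskii, V., and Reichman, D. (2024). Nearest neighbor complexity and Boolean circuits. arXiv:2402.06740.

\bibitem[Garc\'ia et~al.(2012)]{garcia}
Garc\'ia, S., Derrac, J., Cano, J.~R., and Herrera, F. (2012). Prototype selection for nearest neighbor classification: taxonomy and empirical study. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 34(3):417--435.

\bibitem[Hart(1968)]{hart}
Hart, P.~E. (1968). The condensed nearest neighbor rule. \emph{IEEE Transactions on Information Theory}, 14(3):515--516.

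\bibitem[Kilic et~al.(2024)]{kilic}
Kilic, K.~M., Sima, J., and Bruck, J. (2024). Nearest neighbor representations of neural circuits. arXiv:2402.08751.

\bibitem[Sucholutsky and Schonlau(2020a)]{lo}
Sucholutsky, I. and Schonlau, M. (2020a). `Less than one'-shot learning: learning $N$ classes from $M<N$ samples. arXiv:2009.08449.

\bibitem[Sucholutsky and Schonlau(2020b)]{ss}
Sucholutsky, I. and Schonlau, M. (2020b). Optimal 1-NN prototypes for pathological geometries. arXiv:2011.00228. Journal version: \emph{PeerJ Computer Science}, 7:e464, 2021.

\bibitem[Triguero et~al.(2012)]{triguero}
Triguero, I., Derrac, J., Garc\'ia, S., and Herrera, F. (2012). A taxonomy and experimental study on prototype generation for nearest neighbor classification. \emph{IEEE Transactions on Systems, Man, and Cybernetics, Part C}, 42(1):86--100.
\end{thebibliography}

\end{document}
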